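# Permutation in Multi-Frequency Interferometry Ranging: A Sharp Outlier Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multi-frequency interferometry (MFI), Wei and Qi choose prime frequency spacings to suppress outliers and then permute them to reduce the mean squared error. We ask whether the second step can undo the first. Let the number $N$ of frequencies tend to infinity, with independent noise, and let the range contain $M\le N^{O(1)}$ resolution cells. Every estimator needs a total signal-to-noise ratio (SNR) of at least $(1-o(1))\ln M$. We prove that, for distinct pairwise coprime spacings of size $O(N\ln N)$, the envelope estimator attains this limit under *every* permutation. We also construct explicit spacing sets with this property and $M\asymp N^\kappa$, for every fixed $\kappa\ge2$. The order does matter for primes of size $N^\tau$, $\tau>1$, in a window of width $O(N\ln N)$. There the Wei–Qi permutation attains the limit for $\tau\le2$. With Gaussian noise and unknown common phase, however, some permutation needs polynomially large SNR, and for $\tau>2$ all of them do.

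**Index Terms:** MFI, outlier, threshold effect, frequency pattern, permutation, prime, sumset.

## I. Introduction

MFI estimates a distance from the phases of several carriers. The design of Wei and Qi [1] assigns its three goals to different features of the frequency pattern.

- The greatest common divisor of the spacings fixes the unambiguous measurement range (UMR).
- Coprimality of the spacings is meant to suppress outliers, that is, estimates outside the main lobe.
- The order of the spacings is chosen to minimize the mean squared error (MSE) at moderate SNR.

A permutation preserves the first feature. But the sidelobes depend on the partial sums of the spacings, which a permutation changes completely. Is outlier suppression really a property of the *set* of spacings? This paper answers the question for large $N$.

### A. Related work

Wei and Qi show that the peaks belonging to different adjacent pairs of frequencies do not coincide when the spacings are coprime. They describe their outlier design as heuristic and leave its analysis open.

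The threshold for equal spacing is classical [2], [3]. For a general pattern, the outlier probability is usually approximated by a union bound over the sidelobes [4]. Random measurements are studied in [5], [6], and wavelengths are selected by a lattice-based search in [7].

The closest general theorem is due to Niles-Weed and Zadik [8]. For $M$ equally likely unit signals in Gaussian noise, they obtain a sharp threshold at the information limit under an overlap condition: two random signals must have correlation at least $\rho$ with probability at most $M^{-2\rho/(1+\rho)+o(1)}$, for all $\rho\in[0,1]$. Section IV gives a pattern covered by our results for which this condition fails and the union bound is off by at least 3 dB. We know of no earlier sharp threshold for the prime design, even in a single order.

Several ideas are borrowed. Sumset growth from distinct consecutive differences appears in [9], and additive structure of large Fourier coefficients in [10]. Appendix A uses a variant of the pinning argument [11], [12] and entropy increments of random walks [13]. Power sums are a standard way to construct Sidon-type sets [14].

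### B. Our work

Theorem 1 shows that a pattern attains the limit $\ln M$ under two conditions. Its sidelobes must stay away from the main peak in height, and every fraction $\rho$ of its frequencies must generate about $M^\rho$ or more sums and differences. The main tool is an inverse theorem, Lemma 2, which keeps track of the exact fraction.

Theorem 2 verifies these conditions for all permutations at once, using only the set of spacings. It applies to the first $N-1$ primes. Theorem 3 treats the later windows of primes that the algorithm of [1] uses to extend the range. Theorem 4 extends the range to any power of $N$ while leaving the order free.

*Notation:* $e(t)=e^{j2\pi t}$, $\mathbb T=\mathbb R/\mathbb Z$, and $\|t\|$ is the distance to the nearest integer. Haar measure on $\mathbb T^2$ is $\operatorname{vol}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $N$. $H$ is entropy and $\mathrm{KL}$ is relative entropy, both in nats. The set $\ell S-\ell S$ consists of all differences of two sums of $\ell$ elements of $S$.

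## II. Problem Formulation and Performance Analysis

### A. System model

A pattern is a list of positive integer spacings $d_1,\dots,d_{N-1}$. Put
$$s_n=d_1+\dots+d_{n-1},\qquad f_n=f_1+s_n\Delta f,\qquad M=s_N,\qquad S_I=\{s_n:n\in I\}.$$
The bandwidth is $B=M\Delta f$, so the range $c/\Delta f$ contains $M$ cells of width $c/B$.

For a true range $q_0$, let $x_0=(t_0,\psi_0)=(q_0\Delta f/c,\ q_0f_1/c)\in\mathbb T^2$. Write $v_n(x)=e(s_nt+\psi)$ for $x=(t,\psi)$. We use two models, each with independent, identically distributed noise.

- *Gaussian model:* $y_n=\beta v_n(x_0)+z_n$, where $z_n\sim\mathcal{CN}(0,1)$.
- *Phase model:* $y_n=v_n(x_0)e^{j\theta_n}$, where $\theta_n$ has density $(1+2\beta\cos\theta+O(\beta^2))/2\pi$, uniformly as $\beta\to0$.

The second model includes wrapped normal noise of variance $\sigma_\theta^2$, with $\beta^2=e^{-\sigma_\theta^2}$. The total SNR is $E=N\beta^2$. We use the envelope estimator, on which the moderate-SNR analysis of [1] is based:
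$$\hat t=\arg\max_t\Big|\sum_n y_ne(-s_nt)\Big|.$$
An outlier occurs if a maximizer has $\|\hat t-t_0\|>1/(2M)$, a range error above $c/2B$. Its probability $P_{\rm out}$ does not depend on $x_0$.

A *design* is a sequence of patterns with $N\to\infty$ and $M\le N^{O(1)}$. Unless stated otherwise, $E=\mu\ln M$ with $\mu>0$ fixed. A quantity is *negligible* if it is $O(M^{-\nu})$ for some $\nu>0$. A design is *threshold-optimal* if $P_{\rm out}$ is negligible for every fixed $\mu>1$, in both models.

In the phase model we may replace the noise by von Mises noise, with density proportional to $e^{2\beta\cos\theta}$. The relative entropy per sample is $O(\beta^4)$. By Pinsker's inequality, all probabilities then change by $O(\sqrt N\beta^2)$, which is negligible.

After this replacement, $y_n$ has in both models the density
$$\exp\big(2\beta\operatorname{Re}(y\,\overline{v_n(x_0)})-\Lambda(\beta)\big)$$
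with respect to pure noise, which is standard Gaussian or uniform on the circle. Here $\Lambda(z)$ is the logarithm of the pure-noise mean of $e^{2\operatorname{Re}(y\bar z)}$, and $\Lambda(z)=|z|^2+O(|z|^4)$.

For $J\subset\{1,\dots,N\}$ define
$$T_J(x)=\frac1{N\beta}\operatorname{Re}\sum_{n\in J}y_n\overline{v_n(x)},\qquad C_J(u)=\frac1N\operatorname{Re}\sum_{n\in J}v_n(u).$$
We omit $J$ when it contains all indices. The likelihood is proportional to $e^{2E\,T(x)}$, so $\hat t$ is the first coordinate of a maximizer $\hat x$ of $T$.

**Lemma 1.** *For large $N$, all $\rho\ge|J|/N$, all $0<\lambda\le2$ and either sign,*
$$P\big(\pm(T_J(x_0+u)-C_J(u))\ge\lambda\rho\big)\le2M^{-\mu\lambda^2\rho}.$$

*Proof.* The logarithm of the mean of $e^{\pm2\lambda E\,T_J(x_0+u)}$ is
$$\sum_{n\in J}\big[\Lambda\big(\beta v_n(x_0)\pm\lambda\beta v_n(x_0+u)\big)-\Lambda(\beta)\big]\le E\big(\lambda^2\rho\pm2\lambda C_J(u)\big)+o(1).$$
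Apply Markov's inequality. ∎

### B. Lower bound

The following is the usual strong converse of channel coding.

**Proposition 1.** *Let $\mu<1$ and let $t_0$ be uniform. For any design and any estimator, the probability of avoiding an outlier is negligible, even if $\psi_0$ is a known function of $t_0$.*

*Proof.* Fix $\gamma\in(\mu,1)$. The log-likelihood ratio against pure noise is $E(2T(x_0)-1)+o(1)$. By Lemma 1 it exceeds $\gamma\ln M$ with negligible probability. Under pure noise, any estimator succeeds with probability $1/M$. The true success probability is therefore at most $M^{\gamma-1}$ plus a negligible term. ∎

### C. Outlier

The next lemma divides almost all the frequencies into two groups, relative to a given set of possible errors. One group detects a fixed proportion of these errors. The other has few sums and differences.

**Lemma 2.** *Fix an integer $\ell\ge1$ and $0<\varepsilon<1$. There is $c_0>0$ such that the following holds for every pattern with $M$ large enough. For each $A\subset\mathbb T^2$ of positive measure, there are index sets $I,J$ with $|I|+|J|\ge(1-\varepsilon)N$ and*
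$$|\ell S_I-\ell S_I|\le\frac{M^\varepsilon}{\operatorname{vol}A},\qquad \operatorname{vol}\{u\in A:C_J(u)\le\varepsilon\}\ge c_0\operatorname{vol}A.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *A design is threshold-optimal if it satisfies both of the following.*

- *Condition 1: There is $\eta\in(0,1)$ such that, for large $N$, $|\sum_ne(s_nt)|\le(1-\eta)N$ whenever $\|t\|\ge1/(4M)$.*
- *Condition 2: There is $\ell$ such that, for each $\varepsilon>0$ and large $N$, every nonempty $I$ satisfies $|\ell S_I-\ell S_I|\ge M^{|I|/N-\varepsilon}$.*

*Proof.* Fix $\mu>1$. Put $\alpha=\eta^2/8$, and choose $0<\varepsilon\le\alpha/8$ with $(4\mu+3)\varepsilon\le(\mu-1)\alpha/4$.

*1) Partition of the errors.* Start with $A_1=\mathbb T^2$. While $\operatorname{vol}A_i>M^{\alpha-1}$, apply Lemma 2 to $A_i$ to obtain $I_i,J_i$, and set
$$B_i=\{u\in A_i:C_{J_i}(u)\le\varepsilon\},\qquad A_{i+1}=A_i\setminus B_i,\qquad \rho_i=|J_i|/N.$$
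The process stops after $O(\ln M)$ steps, leaving a set $A_*$ of measure at most $M^{\alpha-1}$.

Condition 2 gives $\operatorname{vol}A_i\le M^{2\varepsilon-|I_i|/N}$, which also holds trivially if $I_i$ is empty. Hence
$$\operatorname{vol}B_i\le\operatorname{vol}A_i\le M^{-1+\rho_i+3\varepsilon},\qquad\text{and so}\qquad\rho_i>\alpha/2.\tag{1}$$

*2) One test for each class.* Call $x$ *accepted* if $T(x)\ge1-\varepsilon$ and $T_{J_i}(x)\ge\rho_i-\varepsilon$ for every $i$. By Lemma 1 with $\rho=1$ and $\lambda=\varepsilon$, the point $x_0$ is rejected with negligible probability.

For $u\in B_i$, Lemma 1 shows that $x_0+u$ is accepted with probability at most
$$2M^{-\mu(\rho_i-2\varepsilon)^2/\rho_i}\le2M^{-\mu(\rho_i-4\varepsilon)}.$$
By (1), the expected measure of the accepted points of $x_0+B_i$ is at most $2M^{-1-(\mu-1)\alpha/4}$.

Call $x=(t,\psi)$ *far* if $\|t-t_0\|\ge1/(4M)$. By Condition 1 and Lemma 1 with $\rho=1$ and $\lambda=\eta/2$, a far point is accepted with probability at most $2M^{-2\alpha}$. Use this bound on $x_0+A_*$. Summing over the classes, we find $\nu>0$ with
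$$\mathbb E\operatorname{vol}\{x:x\text{ is far and accepted}\}\lesssim M^{-1-\nu}.\tag{2}$$

*3) Passage to the estimator.* Bernstein's inequality gives $|\partial_tT|\le2\pi M\sup|T|$ and $|\partial_\psi T|\le2\pi\sup|T|$. By Lemma 1 with $\rho=1$ and $\lambda=2$, we have $|T|\le3$ on a regular $16M\times16$ grid, except with negligible probability. In that case $\sup|T|\le3+(\pi/8)\sup|T|$. Thus the event $\Omega=\{\sup|T|\le5\}$ fails with negligible probability.

Give $x_0$ the uniform prior, and let $p_*$ be the maximum of the posterior density. On $\Omega$, this density is $\gtrsim p_*$ throughout the box about $\hat x$ with sides $1/(M\ln M)$ and $1/\ln M$. In particular $p_*\lesssim M\ln^2M$.

Let $x'$ be a sample from the posterior. Since $(x',y)$ and $(x_0,y)$ have the same law, $x'$ is rejected with negligible probability. By (2) and the bound on $p_*$, the probability that $x'$ is far is also negligible.

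If an outlier occurs on $\Omega$, the whole box is far and has posterior mass $\gtrsim p_*/(M\ln^2M)$. The points that are not far have mass at most $p_*/(2M)$. So the far points have mass $\gtrsim1/\ln^2M$, and
$$P_{\rm out}\lesssim P(\Omega^c)+\ln^2M\cdot P(x'\text{ is far}).$$
This is negligible. ∎

## III. Frequency Design

### A. Spacing sets that allow every permutation

Let $\mathcal D\subset[1,L]$ be a set of $N-1$ integers, with $L\le N^{O(1)}$. Let $\widehat{\mathcal D}(t)$ be the mean of $e(dt)$ over $d\in\mathcal D$. A sequence of such sets is *admissible* if:

- **(A1)** For each fixed $k$, every integer has at most $N^{o(1)}(1+N^k/L)$ representations as an ordered sum of $k$ elements of $\mathcal D$.
- **(A2)** For some fixed $k$, $\int_0^1|\widehat{\mathcal D}(t)|^{2k}dt\lesssim1/L$.
- **(A3)** No integer greater than 1 divides more than half of the elements.

If $a_1<a_2<\cdots$ are the elements of $\mathcal D$, the *min-error permutation* of [1] is $(a_1,a_3,a_5,\dots,a_6,a_4,a_2)$.

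**Lemma 3.** *Suppose $\mathcal D\subset[L-w,L]$ satisfies (A3), and satisfies (A2) with $1/w$ in place of $1/L$. Condition 1 holds in each of these cases:*

1. *$w=L$, and the permutation is arbitrary;*
2. *$w\le L/2$, $L\lesssim Nw$, and the min-error permutation is used.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Under (A1), every permutation satisfies Condition 2.*

*Proof.* Write $L=N^h$ with $h\le h_0$, where $h_0$ is a fixed integer. Let $|I|=\rho N$. We may assume $\rho>\varepsilon$. Choose the integer $k_0\le2/\varepsilon$ with
$$\frac1{k_0+1}<\rho-\frac\varepsilon2\le\frac1{k_0}.$$
Consecutive members of $I$ delimit $|I|-1$ disjoint blocks of spacings, whose sums lie in $S_I-S_I$. At most $N/(k_0+1)$ blocks contain more than $k_0$ spacings. So for some $k\le k_0$, there are $\gtrsim N$ blocks of exactly $k$ spacings.

Write $h+1=mk+f$, with $m$ an integer and $0\le f<k$. Let $U$ be the set of totals of $m$ such blocks, with $U=\{0\}$ if $m=0$. Different tuples of blocks give different $mk$-tuples of spacings. By (A1),
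$$|U|\ge N^{m-\max(0,1-f)-o(1)}\ge N^{(h+1)/k-1-o(1)},$$
because $\max(0,1-f)\le1-f/k$. Also $U\subset[0,(h_0+1)L]$.

Put $\xi=\varepsilon/4$, and let $n'$ be the number of spacings at most $LN^{-\xi}$. Counting their $h_0$-fold sums with (A1) gives $(n')^{h_0}\le N^{h_0-\xi+o(1)}$, so $n'=o(N)$. Thus all but $o(N)$ blocks have sum above $LN^{-\xi}$. We can therefore select $\gtrsim N^{1-\xi}$ points of $S_I$ that are more than $(h_0+1)L$ apart.

The translates of $U$ by these points are disjoint and lie in $(m+1)S_I-mS_I$. With $\ell=h_0+2$, a translate of the latter set lies in $\ell S_I-\ell S_I$. Since $N-1\le M\le NL$,
$$|\ell S_I-\ell S_I|\ge(NL)^{1/k}N^{-\xi-o(1)}\ge M^{\rho-\varepsilon}.\qquad∎$$

**Theorem 2.** *For admissible spacing sets and each fixed $\mu>1$, the maximum of $P_{\rm out}$ over all $(N-1)!$ permutations is negligible, in both models.*

*Proof.* For each $N$ take a worst permutation. Apply Lemmas 3 and 4 and Theorem 1 to the resulting design. ∎

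**Corollary 1.** *Theorem 2 applies to any sets of $N-1$ pairwise coprime positive integers of size $O(N\ln N)$. In particular it applies to the first $N-1$ primes.*

*Proof.* Take $L\asymp N\ln N$. An integer has at most $N^{k-1}$ representations as a $k$-fold sum, which gives (A1). Coprimality gives (A3).

For (A2) we use the upper-bound sieve [15, §3.4]. Uniformly over intervals of length $w\ge2$ and integers $m\ge1$, the number of primes $p$ in the interval with $p+m$ prime is $\lesssim(m/\phi(m))\,w/\ln^2w$, where $\phi$ is Euler's function. Also $\sum_{m\le w}(m/\phi(m))^2\lesssim w$. Hence any set $\mathcal P$ of at most $N$ primes in an interval of length $w$, with $N\lesssim w\lesssim N\ln N$, satisfies
$$\int_0^1\Big|\sum_{p\in\mathcal P}e(pt)\Big|^4dt\lesssim N^2+\frac{w^3}{\ln^4w}\lesssim\frac{N^4}w.\tag{3}$$
Each composite member of $\mathcal D$ has its own prime factor at most $\sqrt L$. So there are at most $\sqrt L+1$ nonprime members, and their fourth moment is $O(L^{3/2})\lesssim N^4/L$. The triangle inequality gives (A2) with $k=2$. ∎

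*Remark:* Here $\ln M\sim2\ln N$. With Proposition 1, every permutation therefore has a sharp threshold at $E\sim2\ln N$. For wrapped normal noise, the critical variance is $\sigma_\theta^2=\ln\big(N/(2\ln N)\big)+o(1)$.

### B. Shifted windows of primes

To extend the UMR, the algorithm of [1] moves to a later window of $N-1$ consecutive primes. The order then becomes essential.

**Theorem 3.** *Fix $\tau>1$ and $\varepsilon>0$. Let $\mathcal D$ consist of $N-1$ primes in $[P,P+w]$, where $P\asymp N^\tau$ and $w\lesssim N\ln N$.*

1. *If $\tau\le2$, the min-error permutation is threshold-optimal.*
2. *In the Gaussian model with $x_0$ uniform, there is a permutation under which every estimator has outlier probability tending to 1 whenever $E\le N^{2\tau-2-\varepsilon}$.*
3. *If $\tau>2$, the same failure occurs under every permutation whenever $E\le N^{2\tau-4-\varepsilon}$.*

*Proof.* See Appendix C. ∎

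*Remark:* For large $x$, the interval $[x,x+x^{0.525}]$ contains $\gtrsim x^{0.525}/\ln x$ primes [16]. So every window of consecutive primes meets the width assumption when $\tau\le1.9$. For any $\tau>1$, the prime number theorem shows that windows starting in $[N^\tau,2N^\tau]$ have mean width $O(N\ln N)$. All but an arbitrarily small fraction of them therefore meet it, for a suitable constant.

### C. Algorithm

The procedure in Table I extends the range without restricting the order. Here $[z]_p$ is the residue of $z$ in $\{0,\dots,p-1\}$.

**Table I. The power-sum method**

| Step | Operation |
|---|---|
| 1 | Fix $\kappa\ge2$ and a prime $p>\kappa$. Put $N=2p+1$, $h=\lfloor\kappa\rfloor-1$ and $Q=\lfloor p^{\kappa-h-1}\rfloor$. |
| 2 | For $0\le z<p$, compute $u(z)=\sum_{i=1}^h[z^i]_p\,p^{i-1}+\lfloor Q[z^{h+1}]_p/p\rfloor\,p^h$. |
| 3 | Take $\mathcal D=\{2u(z)+1,\ 2u(z)+2:0\le z<p\}$. |
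| 4 | Arrange $\mathcal D$ in any order, for instance the min-error permutation. |

**Theorem 4.** *For fixed $\kappa\ge2$ and $p\to\infty$, the sets of Table I are admissible and $M\asymp N^\kappa$. Hence all their permutations are threshold-optimal.*

*Proof.* Take $L=2Qp^h$. The values $u(z)$ are distinct modulo $p$. Thus $\mathcal D$ consists of $p$ disjoint pairs of consecutive integers, which gives (A3).

Fix the value of a sum of $k\le h+1$ elements, coming from $z_1,\dots,z_k$. There are $O(1)$ choices for the offsets 1 or 2 and for the carries in base $p$. These choices determine the power sums of the $z_i$ modulo $p$ of orders $1,\dots,h$. They leave $O(p/Q)$ possibilities for the power sum of order $h+1$.

By Newton's identities, the first $k$ power sums determine the $z_i$ up to order. So there are $O(1)$ representations for $k\le h$, and $O(p/Q)=O(N^{h+1}/L)$ for $k=h+1$. Each further summand multiplies the bound by at most $N$. This proves (A1).

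The integral in (A2) is the probability that two independent random $k$-fold sums agree. For $k=h+1$ it is $O(1/L)$ by the same count. Finally, fact (5) in Appendix B shows that most spacings are $\gtrsim L$, so $M\asymp NL\asymp N^\kappa$. ∎

## IV. Examples

*Many high sidelobes can be harmless.* Let $N$ be even, and arrange the admissible set $\{1,\dots,N-1\}$ as $1,N-1,2,N-2,\dots$. Then $s_{2k+1}=kN$ and $s_{2k}=(k-1)N+k$. It follows that $N^{-1}\sum_ne(s_nt)=1/2$ at each of the $N/2-1$ points $t=2a/N\ne0$.

Each point has pairwise error probability $e^{-(1/4+o(1))E}$, so the union bound needs $E\ge(4-o(1))\ln N$. Correlations near $1/2$ have probability at least $M^{-1/2-o(1)}$, whereas the condition in [8] allows only about $M^{-2/3}$. By Theorem 2, the true threshold is nevertheless $2\ln N$.

*Assumption (A1) cannot be dropped.* Take a set $\mathcal D_0\subset[1,L_0]$ from Table I with $\kappa>2$. Put $R=2L_0+1$ and $\mathcal D=\mathcal D_0\cup(R-\mathcal D_0)$. Then (A2) and (A3) still hold, and so does Condition 1.

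Place each $d\in\mathcal D_0$ just before $R-d$. Every second $s_n$ is now a multiple of $R$, so only half of the frequencies distinguish the $R$ candidates $t_0+a/R$. The proof of Proposition 1, applied to that half and those candidates, shows that reliable ranging needs
$$E\ge(2-o(1))\ln R\sim2(\kappa-1)\ln N.$$
This exceeds $\ln M\sim\kappa\ln N$ by a constant factor.

## V. Conclusion and Discussion

For large $N$, the effect of the permutation on outliers is as follows.

- For coprime spacings of size $O(N\ln N)$, every order attains the information limit. Optimizing the order for MSE costs nothing in the leading term of the threshold.
- For windows of primes of size $N^\tau$ and width $O(N\ln N)$, coprimality no longer suffices once $\tau>1$. The min-error permutation, introduced for MSE alone, stays optimal up to $\tau=2$. Beyond that, no order is threshold-optimal.
- Power-sum spacings leave the order free at every range $M\asymp N^\kappa$ with $\kappa\ge2$.

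These results are asymptotic and give no numerical guarantee at the values of $N$ used in the experiments of [1]. They concern the first of the two thresholds described there. Achievability is proved for the envelope estimator. The threshold of the exact wrapped least-squares estimator is not determined here.

## Appendix A. Proof of Lemma 2

Put $a=\operatorname{vol}A$ and $k=\lceil8\ell/\varepsilon^2\rceil$. Let $\gamma>0$ be small in terms of $\ell$ and $\varepsilon$, as specified in step 4.

*1) A density with small covariances.* Let $\mathcal G_r$ be the set of probability densities supported on $A$ and bounded by $2^r/a$. Put
$$\Phi(g)=\frac1N\sum_n\Big|\int gv_n\Big|^2,\qquad\Phi_r=\sup_{\mathcal G_r}\Phi.$$
The numbers $\Phi_r$ are nondecreasing and lie in $[0,1]$. So some integer $0\le r\le1/\gamma$ has $\Phi_{r+1}\le\Phi_r+\gamma$. Choose $g\in\mathcal G_r$ with $\Phi(g)\ge\Phi_r-\gamma$. Write $\langle\cdot\rangle$ for the mean under $g$, and $m_n=\langle v_n\rangle$.

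If $b$ is real, $|b|\le1$ and $\langle b\rangle=0$, then $g(1\pm b)\in\mathcal G_{r+1}$. The parallelogram identity gives $N^{-1}\sum_n|\langle bv_n\rangle|^2\le2\gamma$. For any complex $b$ with $|b|\le1$, apply this to the real and imaginary parts of $(b-\langle b\rangle)/2$. We get
$$\frac1N\sum_n|\langle bv_n\rangle-\langle b\rangle m_n|\le\gamma':=4\sqrt{2\gamma}.\tag{4}$$
The same holds with $\overline{v_n}$ and $\overline{m_n}$.

*2) The set $J$.* Let $J=\{n:|m_n|<\varepsilon/2\}$, so that $\langle C_J\rangle\le\varepsilon/2$. Let $b$ be the indicator of $\{C_J>\varepsilon\}$. By (4),
$$\tfrac\varepsilon2\langle b\rangle\le\big\langle b\,(C_J-\langle C_J\rangle)\big\rangle\le\gamma'.$$
If $\gamma'\le\varepsilon/4$, then $\langle b\rangle\le1/2$. Since $g\le2^r/a$, the required measure bound holds with $c_0=2^{-1-1/\gamma}$.

Let $I_0$ be the complement of $J$. If $|I_0|<\varepsilon N$, take $I=\emptyset$ and the proof is complete. Assume from now on that $|I_0|\ge\varepsilon N$.

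*3) The set $I$.* Let $Z$ be uniform on $S_{I_0}$. A sum of $k$ independent copies of $Z$ has entropy at most $\ln(kM+1)$. So for some $0\le i<k$, a sum $X$ of $i$ copies independent of $Z$ satisfies
$$H(X+Z)-H(X)\le\Delta:=k^{-1}\ln(kM+1).$$
The left side is the mean over $n\in I_0$ of $\mathrm{KL}(X+s_n\,\|\,X+Z)$. Let $I$ consist of those $n\in I_0$ for which this divergence is at most $\Delta/\varepsilon$. Markov's inequality gives $|I|\ge(1-\varepsilon)|I_0|$, hence $|I|+|J|\ge(1-\varepsilon)N$.

Let $V=X_1+\dots+X_\ell-X_{\ell+1}-\dots-X_{2\ell}$, with independent copies of $X$. Form $V'$ in the same way from copies of $X+Z$. Additivity of relative entropy and data processing give
$$\mathrm{KL}(V+u\,\|\,V')\le2\ell\Delta/\varepsilon\qquad\text{for every }u\in\ell S_I-\ell S_I.$$
Let $U$ be uniform on this set and independent of $V$. The mutual information between $U$ and $V+U$ equals $H(V+U)-H(V)$, and is at most the mean of these divergences. Therefore
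$$\ln|\ell S_I-\ell S_I|=H(U)\le H(V+U)\le H(V)+\tfrac\varepsilon4\ln(kM+1).$$

*4) The entropy of $V$.* The variable $V$ is a signed sum of $2\ell i$ independent terms $s_n$, each with $n$ uniform on $I_0$. The signs are balanced, so $\psi$ cancels and $e(Vt)$ is the product of the corresponding $v_n$ or $\overline{v_n}$.

Remove the factors one at a time using (4) and $|I_0|\ge\varepsilon N$. This shows that $\langle e(Vt)\rangle$ differs from the product of the corresponding $m_n$ or $\overline{m_n}$ by at most $2\ell k\gamma'/\varepsilon$ in mean absolute value. That product has modulus at least $2\zeta:=(\varepsilon/2)^{2\ell k}$. For $\gamma$ small enough, we thus have $|\langle e(Vt)\rangle|\ge\zeta$ with probability at least $1-\varepsilon/4$.

By Bessel's inequality, at most $\zeta^{-2}2^r/a$ integers $m$ satisfy $|\langle e(mt)\rangle|\ge\zeta$. Since $V$ takes at most $2\ell kM+1$ values,
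$$H(V)\le\ln2+\ln(\zeta^{-2}2^r/a)+\tfrac\varepsilon4\ln(2\ell kM+1).$$
With step 3, this gives $|\ell S_I-\ell S_I|\lesssim M^{\varepsilon/2}/a$, where the constant depends only on $\ell$ and $\varepsilon$. ∎

## Appendix B. Proof of Lemma 3

We first record that
$$\text{every interval containing at least }N/10\text{ elements of }\mathcal D\text{ has length}\gtrsim w.\tag{5}$$
Indeed, if its length is $l$, a random $k$-fold sum falls among $kl+1$ integers with probability at least $10^{-k}$. Two such sums then agree with probability at least $10^{-2k}/(kl+1)$. By assumption this is $O(1/w)$, and $w\ge N-2\to\infty$. In both cases of the lemma, it follows that all but $N/10$ spacings are $\gtrsim L$.

Put $\omega(t)=\min_\psi N^{-1}\sum_n\|s_nt+\psi\|$. Suppose Condition 1 fails. Since $1-\cos2\pi z\ge8\|z\|^2$, along a subsequence there are points $t$ with $\|t\|\ge1/(4M)$ and $\omega(t)\to0$. Taking adjacent differences gives
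$$N^{-1}\sum_{d\in\mathcal D}\|dt\|\le2\omega(t)\to0.\tag{6}$$

*1) A bounded multiple of $t$ is small.* Fix an integer $K$. For $0\le m\le K$ and $|\xi|\le1/(8w)$, (6) gives
$$|\widehat{\mathcal D}(mt+\xi)|=|\widehat{\mathcal D}(\xi)|+o(1)\ge\cos(\pi/8)-o(1).$$
If $K$ is large enough, the moment bound prevents these $K+1$ intervals from being disjoint. Thus $t'=\|mt\|\le1/(4w)$ for some $1\le m\le K$. Also $\omega(t')\le K\omega(t)\to0$. We show that $Mt'\to0$, and may assume $t'>0$.

*2) We have $t'\le1/(2L)$ for large $N$.* In case 1 this is immediate. In case 2, put $R=\lfloor N/8\rfloor$ and $r=\min(R,\lfloor1/(2wt')\rfloor)$. For $n\le R$ consider
$$\delta_n=s_{n+R+r}-s_{n+R}-s_{n+r}+s_n=\sum_{i=n}^{n+r-1}(d_{i+R}-d_i).$$
These spacings lie in the increasing part of the permutation. By (5), $rw\lesssim\delta_n\le rw$, so $0\le\delta_nt'\le1/2$. Hence
$$4\omega(t')\ge N^{-1}\sum_{n\le R}\delta_nt'\gtrsim\min(Nwt',1).$$
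Therefore $Nwt'\to0$, and the claim follows from $L\lesssim Nw$.

*3) We have $Mt'\to0$.* Now put $r=\min(\lfloor N/4\rfloor,\lfloor1/(2Lt')\rfloor)\ge1$. Every $(s_{n+r}-s_n)t'$ lies in $[0,1/2]$, so
$$2\omega(t')\ge\frac{t'}N\sum_{n\le N-r}(s_{n+r}-s_n)\ge\frac{rt'}N\sum_{i=r}^{N-r}d_i\gtrsim\min(NLt',1).$$
Since $M\le NL$, the claim follows.

*4) Contradiction.* We now have $t=a/m'+o(1/M)$, where $a/m'$ is a reduced fraction with $m'\le K$. Since $\|t\|\ge1/(4M)$, we have $m'\ge2$. By (A3) and $d\le M$, at least half of the spacings satisfy $\|dt\|\ge1/K-o(1)$. This contradicts (6). ∎

## Appendix C. Proof of Theorem 3

*Part 1.* Put $L=P+w$. Since $w\ge N-2$ and $1<\tau\le2$, we have $L\lesssim Nw$ and $w\le L/2$ for large $N$. Condition 1 follows from (3) and Lemma 3.

For Condition 2 we may assume $|I|\ge\varepsilon N$. The spacings first increase strictly and then decrease strictly. Discarding at most half of $I$, assume that it lies in one monotone run. Within that run, for a fixed lag $r$, the numbers $s_{n+r}-s_n$ for different $n$ differ by at least $r$ and at most $rw$.

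Counting consecutive members of $I$ gives a lag $O(1)$ realized by $\gtrsim N$ pairs in $I$. Counting all pairs gives a lag $\gtrsim N$ realized by $\gtrsim N$ pairs. So $S_I-S_I$ contains two sets of size $\gtrsim N$:

- a set $U_1$ of diameter $O(w)$;
- a set $U_2$ of diameter at most $Nw$, whose gaps are $\gtrsim N$.

The gaps of $S_I$ are at least $P$. In a representation $s+u_2+u_1$ of a given integer, there are therefore $O(Nw/P)$ choices of $s\in S_I$. There are then $O(w/N)$ choices of $u_2\in U_2$, after which $u_1\in U_1$ is determined. Hence
$$|3S_I-3S_I|\ge|S_I+U_2+U_1|\gtrsim\frac{N^3P}{w^2}\gtrsim\frac M{\ln^2N}.$$
Condition 2 holds, and Theorem 1 applies.

*Parts 2 and 3.* Let $\bar d=M/(N-1)$ and $t_*=1/\bar d$. Every permutation has $|s_n-(n-1)\bar d|\le Nw$.

One permutation has $|s_n-(n-1)\bar d|\le w$. To build it, choose an unused spacing at most $\bar d$ when the running excess is positive, and one at least $\bar d$ otherwise. Such a spacing exists because the unused deviations from $\bar d$ sum to minus the excess.

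Thus $\|s_nt_*\|\le\delta$ for all $n$, with $\delta=w/P$ in part 2 and $\delta=Nw/P$ in part 3. The assumed bounds on $E$ give $E\delta^2\to0$.

Fix $K$. The laws of the observations under the parameters $x_0+(mt_*,0)$, $0\le m<K$, have pairwise relative entropy at most $E(2\pi K\delta)^2\to0$. Their success intervals are disjoint, because $t_*>1/M$ and $Kt_*\to0$. So the $K$ success probabilities of any estimator sum to at most $1+o(1)$. Averaging over $x_0$ bounds its success probability by $1/K+o(1)$, and $K$ is arbitrary. ∎

## References

[1] L. Wei and W. Qi, "Optimization in multi-frequency interferometry ranging: Theory and experiment," arXiv:1202.1424.

[2] D. Rife and R. Boorstyn, "Single tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] B. Quinn and P. Kootsookos, "Threshold behavior of the maximum likelihood estimator of frequency," *IEEE Trans. Signal Process.*, vol. 42, 1994.

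[4] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[5] D. Ramasamy, S. Venkateswaran and U. Madhow, "Compressive parameter estimation in AWGN," arXiv:1304.7539.

[6] P. Liu, W. Qi, Y. Zhang and L. Wei, "On the unambiguous distance of multi-carrier phase ranging with random hopped frequencies," arXiv:1702.05616.

[7] A. Akhlaq, R. McKilliam, R. Subramanian and A. Pollok, "Selecting wavelengths for least squares range estimation," arXiv:1602.01906.

[8] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," arXiv:2007.11138.

[9] I. Ruzsa, G. Shakan, J. Solymosi and E. Szemerédi, "On distinct consecutive differences," arXiv:1910.02159.

[10] I. Shkredov, "On sets of large exponential sums," arXiv:math/0605689.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

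[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[13] V. Kaimanovich and A. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] K. O'Bryant, "A complete annotated bibliography of work related to Sidon sequences," *Electron. J. Combin.*, DS11, 2004.

[15] H. Montgomery and R. Vaughan, *Multiplicative Number Theory I: Classical Theory*, Cambridge Univ. Press, 2007.

[16] R. Baker, G. Harman and J. Pintz, "The difference between consecutive primes, II," *Proc. London Math. Soc.*, vol. 83, 2001.
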